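# One-dimensional bounded-shape partitions in polynomial time: exactly for additive, and approximately for all, Schur convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study partitions of $n$ real numbers into $p$ parts, each with its own lower and upper bound on size, that maximize a Schur convex function of the part sums. Earlier algorithms for arbitrary bounds take time exponential in $p$. We give an algorithm polynomial in both $n$ and $p$ for Schur convex objectives that are sums of continuous functions of the ordered part sums. This class includes all symmetric separable convex functions, and the numbers may have arbitrary signs.

For general Schur convex objectives the problem is NP-hard. We show that a single list of $p^{O(1/\sqrt\varepsilon)}$ partitions, computable in polynomial time for fixed $\varepsilon$, approximates them all: its best member is at least as good as any feasible vector of part sums contracted toward its mean by the factor $1-\varepsilon$. This gives an approximation scheme for every symmetric norm or seminorm. For small $\varepsilon$ and $p\ge1/\varepsilon$, the exponent is optimal up to a constant factor, even for randomized algorithms that query a symmetric seminorm adaptively. For nonnegative numbers and nondecreasing objectives, with contraction toward zero, $(2/\varepsilon)^{O(1/\sqrt\varepsilon)}$ shapes suffice, whatever $n$ and $p$ are.

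**Keywords** Optimal partition · Bounded-shape partition · Schur convex function · Dynamic programming · Approximate majorization

## 1. Introduction

Fix integers $n\ge1$ and $p\ge2$, real numbers $\theta_1\ge\cdots\ge\theta_n$, and integer $p$-vectors $L$ and $U$ with $0\le L_i\le U_i\le n$ and $\sum_iL_i\le n\le\sum_iU_i$. The *shape* of a partition $\pi=(\pi_1,\ldots,\pi_p)$ of $\{1,\ldots,n\}$ is $(|\pi_1|,\ldots,|\pi_p|)$. The partition and its shape are *feasible* if

$$L_i\le|\pi_i|\le U_i\quad\text{for } i=1,\ldots,p. \tag{1.1}$$

A part may be empty when its lower bound is zero. The *sum vector* $\theta^\pi$ has coordinates $\sum_{j\in\pi_i}\theta_j$. Their mean $\mu$ does not depend on $\pi$. The $\theta_j$'s are *one-sided* if they are all nonnegative or all nonpositive.

For $x\in\mathbb R^p$, let $x^\downarrow=(x_{[1]},\ldots,x_{[p]})$ be its nonincreasing rearrangement and put $T_k(x)=x_{[1]}+\cdots+x_{[k]}$. Then $y$ *majorizes* $x$ if $T_k(y)\ge T_k(x)$ for all $k$, with equality for $k=p$. It does so *strictly* if also $y^\downarrow\ne x^\downarrow$. A function $f$ is *Schur convex* if it preserves this order, and *symmetric* if it is invariant under permutations of the coordinates.

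We use three standard facts from Marshall and Olkin (1979). Symmetric convex functions are Schur convex. Strict majorization strictly increases the sum of squares. Finally, a nondecreasing Schur convex function has $f(y)\ge f(x)$ whenever $T_k(y)\ge T_k(x)$ for all $k$.

The *bounded-shape problem* is to maximize $f(\theta^\pi)$ over feasible $\pi$. Barnes et al. (1992) studied it through partition polytopes. Hwang et al. (1999) solved it for convex $f$ in polynomial time when $p$ is fixed, also for vectors of fixed dimension in place of numbers. See Onn (2021) for related complexity results. Without size bounds, symmetric separable convex objectives can be handled by a shortest path computation (Chakravarty et al., 1982). Individual bounds obstruct that method, since it would have to remember which parts have been used.

For Schur convex $f$ and one-sided $\theta_j$'s, Hwang and Rothblum (2005) found an explicit optimal partition when one feasible shape majorizes all the others. Chang et al. (2006) removed the assumption on shapes. They reduced the one-sided problem to the *nonmajorized* shapes, namely the feasible shapes that no feasible shape strictly majorizes. They proved that for $p\ge4$ there are at most $2^{p-1}$ of these up to permutation, and enumerated them in time exponential in $p$. The question remains of when the optimization itself can be done in time polynomial in $p$. We know of no earlier polynomial algorithm for arbitrary bounds, even for nonnegative numbers and $f(x)=\sum_ix_i^2$.

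We give three answers. Call $f$ *additive* if

$$f(x)=\sum_{k=1}^pg_k(x_{[k]})\quad\text{with } g_1,\ldots,g_p \text{ continuous}. \tag{1.2}$$

Schur convex examples include $\sum_ig(x_i)$ for convex $g$, and ordered sums $\sum_kw_kx_{[k]}$ with nonincreasing weights, such as Gini's mean difference. First, every additive Schur convex objective can be maximized exactly, for arbitrary bounds and signs, in a number of operations polynomial in $n$ and $p$.

Second, for $0<\varepsilon<1$ we construct a list $\mathcal P$ of $p^{O(1/\sqrt\varepsilon)}$ feasible partitions such that every Schur convex $f$ satisfies

$$\max_{\pi\in\mathcal P}f(\theta^\pi)\ \ge\ \max_{\pi\text{ feasible}}f\big((1-\varepsilon)\theta^\pi+\varepsilon\mu\mathbf 1\big), \tag{1.3}$$

where $\mathbf 1$ is the vector of ones. For small $\varepsilon$ and $p\ge1/\varepsilon$, we prove a matching lower bound of $p^{\Omega(1/\sqrt\varepsilon)}$.

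Third, suppose that the numbers are nonnegative, that $f$ is also nondecreasing, and that we compare with $f((1-\varepsilon)\theta^\pi)$. Then the exponential family of nonmajorized shapes can be replaced by a family whose size depends only on $\varepsilon$.

Several ingredients come from elsewhere. Lemma 2.3 adapts an interval decomposition used by Baptiste (1999) for scheduling and by Even et al. (2008) for capacitated stabbing. Lemma 2.4 is a version of an exchange argument of Chang et al. (2006). Approximate majorization, guessing the sums $T_k$, and lists that serve many objectives are familiar from norm minimization (Goel and Meyerson, 2006; Chakrabarty and Swamy, 2019; Gupta et al., 2023). The exponent $1/\sqrt\varepsilon$ comes from the entropy of concave functions (Bronshtein, 1976). The oracle lower bound uses the standard device of hiding a cap on a sphere (see Brieden et al., 2001).

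In Section 2, we describe the partitions that need to be considered. In Section 3, we give the exact algorithm, and in Section 4 we construct the list in (1.3). Section 5 contains the lower bound and the NP-hardness of the general problem. Section 6 treats nonnegative numbers. Running times count arithmetic operations, comparisons and function evaluations, and all implied constants are absolute.

## 2. Sufficient classes of partitions

Put $\Theta(m)=\theta_1+\cdots+\theta_m$. This function is concave on $\{0,\ldots,n\}$. A *composition* is a sequence $s=(s_1,\ldots,s_p)$ of nonnegative integers with sum $n$. We write $N_k=s_1+\cdots+s_k$ and $N_0=0$. The composition cuts $\{1,\ldots,n\}$ into consecutive blocks $(N_{k-1},N_k]$, with sums

$$y_k(s)=\Theta(N_k)-\Theta(N_{k-1}).$$

Call $s$ *feasible* if it is a rearrangement of a feasible shape. Its blocks, suitably labeled, then form a feasible partition. Clearly,

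$$T_k(y(s))\ge\Theta(N_k)\quad\text{for all } k. \tag{2.1}$$

A class of feasible compositions is *sufficient* if, for every feasible partition $\pi$, it has a member with

$$\Theta(N_k)\ge T_k(\theta^\pi)\quad\text{for all } k. \tag{2.2}$$

A composition is a *valley* if $s_1\ge\cdots\ge s_j\le\cdots\le s_p$ for some $j$.

**Lemma 2.1.** *Every composition $s$ has a rearrangement $s'$ that is a valley and whose partial sums satisfy $\Theta(N'_k)\ge\Theta(N_k)$ for all $k$.*

**Proof:** We use induction on the number of entries, for all concave $\Theta$ at once. The assertion is trivial if there is one entry or all entries are zero. Otherwise, let $s_j>0$ be a largest entry.

Suppose that $\Theta(N_{j-1})\le\Theta(N_j)$. Some increment of $\Theta$ in block $j$ is nonnegative, so all earlier increments are nonnegative. Hence $\Theta(N_k)\le\Theta(N_j)$ for $k<j$.

Move $s_j$ to the front. The partial sums with $k\ge j$ do not change. For $1\le k<j$, the new partial sum is $N_{k-1}+s_j$, which lies in $[N_k,N_j]$. By concavity,

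$$\Theta(N_{k-1}+s_j)\ge\min\{\Theta(N_k),\Theta(N_j)\}=\Theta(N_k).$$

Now apply the induction hypothesis to the other entries and the function $\Theta(s_j+\cdot)$. A largest entry followed by a valley is a valley.

If $\Theta(N_{j-1})>\Theta(N_j)$, apply the same argument to the reversed composition and the function $\Theta(n-\cdot)$. □

**Corollary 2.2.** *The feasible valleys form a sufficient class.*

**Proof:** List the sizes of the parts of $\pi$ in nonincreasing order of the part sums. The first $k$ parts contain $N_k$ indices, so (2.2) holds. Apply Lemma 2.1. □

*Example 2.1.* Let $\theta=(2,1,0,-1,-2)$ and $L=U=(2,2,1)$. The valley $(2,1,2)$ has sum vector $(3,0,-3)$. This strictly majorizes the vectors $(3,-1,-2)$ and $(2,1,-3)$ of the two monotone compositions. So monotone compositions are not sufficient when signs are mixed.

We next describe the sorted size vectors that respect the bounds, in a way that does not record which parts have been used. Number the parts so that $L_1\ge\cdots\ge L_p$. For integers $0\le j\le p$ and $0\le u\le v\le n+1$, let

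$$I(j,u,v)=\{i\le j: u\le U_i<v\}.$$

Let $W(j,u,v)$ be the set of words obtained by sorting, in nonincreasing order, the integer vectors $(x_i)_{i\in I(j,u,v)}$ with $\max\{L_i,u\}\le x_i\le U_i$. If $I(j,u,v)$ is empty, this set consists of the empty word. A composition $s$ is feasible exactly when $s^\downarrow\in W(p,0,n+1)$.

**Lemma 2.3.** *Let $j\ge1$. If $j\notin I(j,u,v)$, then $W(j,u,v)=W(j-1,u,v)$. Otherwise,*

$$W(j,u,v)=\bigcup_{t=\max\{L_j,u\}}^{U_j}W(j-1,t,v)\cdot t\cdot W(j-1,u,t), \tag{2.3}$$

*where the dots denote concatenation.*

**Proof:** The first assertion is immediate. For the second, note that $I(j-1,t,v)$, $\{j\}$ and $I(j-1,u,t)$ partition $I(j,u,v)$. The letters of the first factor in (2.3) are at least $t$, and those of the last factor are less than $t$. So the right-hand side is contained in the left.

Conversely, take a word in $W(j,u,v)$. Among the vectors $x$ that produce it, choose one with $t=x_j$ as small as possible. Suppose that some $i\in I(j-1,t,v)$ has $x_i<t$. Then

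$$L_j\le L_i\le x_i<t\le\min\{U_i,U_j\}.$$

Exchanging $x_i$ and $x_j$ respects the bounds and contradicts the choice of $x$. Therefore $x_i\ge t$ on $I(j-1,t,v)$. On $I(j-1,u,t)$ we have $u\le x_i\le U_i<t$. Thus the word factors as in (2.3). □

For one-sided numbers, a smaller class is available. Let $\alpha$ order the parts by decreasing $U_i$, breaking ties by increasing $L_i$. Let $\beta$ order them by increasing $L_i$, breaking ties by decreasing $U_i$. Both orders break remaining ties by increasing index. The next lemma follows the idea of Theorem 4.6(b) of Chang et al. (2006).

**Lemma 2.4.** *Suppose that $n<\sum_iU_i$ and that $x$ is a nonmajorized shape. There is a part $m$ with the following property. Let $I$ be any nonempty set of parts other than $m$, and let $i$ and $j$ be its first members under $\alpha$ and $\beta$, respectively. Then at least one of the following holds:*

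*(a) $x_i=U_i$, and this is a largest size in $I\cup\{m\}$;*

*(b) $x_j=L_j$, and this is a smallest size in $I\cup\{m\}$.*

**Proof:** Choose $m$ of largest size among the parts with $x_m<U_m$. Then $x_h=U_h$ whenever $x_h>x_m$. If $h\ne m$ and $x_h\le x_m$, then $x_h=L_h$, since otherwise moving one unit from $h$ to $m$ gives a feasible shape that strictly majorizes $x$. Hence (a) holds if $x_i>x_m$, and (b) holds if $x_j\le x_m$.

In the remaining case, $L_i=x_i\le x_m<x_j=U_j$, so $i\ne j$. We have $U_i\ge U_j$ and $L_j\le L_i$. By the tie-breaking rules, equality in either would force equality in both, and then $i=j$. So both inequalities are strict. Giving part $i$ the size $U_j+1$ and part $j$ the size $L_i-1$ now produces a feasible shape that strictly majorizes $x$, a contradiction. □

## 3. Identifying an optimal partition

Suppose we are given a reward $\gamma(k,a,b)\in\mathbb R\cup\{-\infty\}$ for making $(a,b]$ the $k$th block. We consider the two criteria

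$$\sum_{k=1}^p\gamma(k,N_{k-1},N_k)\qquad\text{and}\qquad\min_{1\le k\le p}\gamma(k,N_{k-1},N_k). \tag{3.1}$$

For the second criterion we also allow the reward $+\infty$.

**Proposition 3.1.** *There is a sufficient class over which either criterion in (3.1) can be maximized in $O(p^5n^9)$ operations, and in $O(pn^9)$ operations if $\gamma$ does not depend on $k$. For one-sided $\theta_j$'s, the respective bounds are $O(p^4n^2)$ and $O(p^3n^2)$.*

**Proof:** For arbitrary signs, we use the feasible valleys. A *window* is a quadruple $(k,l,a,b)$ with $0\le k\le l\le p$ and $0\le a\le b\le n$. It records that blocks $k+1,\ldots,l$ have yet to be cut from $(a,b]$. For $k<l$ and $0\le t\le b-a$, introduce two arcs labeled $t$:

$$\begin{aligned}(k,l,a,b)&\to(k+1,l,a+t,b)&&\text{with reward }\gamma(k+1,a,a+t),\\(k,l,a,b)&\to(k,l-1,a,b-t)&&\text{with reward }\gamma(l,b-t,b).\end{aligned}$$

A walk from $(0,p,0,n)$ to a window of the form $(k,k,a,a)$ defines a composition. If its labels are nonincreasing, the composition is a valley. Conversely, every valley is obtained in this way by repeatedly removing its larger end entry. So the feasible valleys are exactly the compositions defined by such walks whose label word lies in $W(p,0,n+1)$.

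Let $\otimes$ be addition or minimum, according to the criterion. The value of a walk is the $\otimes$-product of its rewards, and the empty walk has value $0$ or $+\infty$, respectively. Let $V_{j,u,v}(\omega,\omega')$ be the largest value of a walk from $\omega$ to $\omega'$ with label word in $W(j,u,v)$, or $-\infty$ if there is no such walk. Define $A_t(\omega,\omega')$ similarly for single arcs labeled $t$. Multiply matrices by the rule

$$(AB)(\omega,\omega'')=\max_{\omega'}A(\omega,\omega')\otimes B(\omega',\omega'').$$

The matrices $V_{0,u,v}$ describe empty walks. Since $\otimes$ is associative and monotone, Lemma 2.3 gives $V_{j,u,v}=V_{j-1,u,v}$ if $j\notin I(j,u,v)$, and otherwise

$$V_{j,u,v}=\max_{\max\{L_j,u\}\le t\le U_j}V_{j-1,t,v}\,A_t\,V_{j-1,u,t}, \tag{3.2}$$

where the maximum is entrywise. The optimum is read from $V_{p,0,n+1}$. Tracing back through (3.2) recovers the blocks and the part assigned to each.

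There are $O(pn^3)$ matrix products. All words in a given set $W(j,u,v)$ have the same length, and every arc lowers $l-k$ by one. Hence each product involves only $O(p^4n^6)$ triples of windows. If $\gamma$ does not depend on $k$, we omit $k$ and $l$ from the windows, leaving $O(n^6)$ triples. This proves the first two bounds.

Now suppose that the $\theta_j$'s are nonnegative. If $x$ is a nonmajorized shape that majorizes the shape of $\pi$, then $T_k(\theta^\pi)\le\Theta(T_k(x))$. So any class of feasible compositions that contains $x^\downarrow$ for every nonmajorized $x$ is sufficient. If $n=\sum_iU_i$, the single composition $U^\downarrow$ will do.

Otherwise, consider the following process. Choose a part $m$, and let $I$ consist of all other parts. While $I$ is nonempty, take one of two steps:

(i) delete its $\alpha$-first member $i$ and cut a block of size $U_i$ from the left;

(ii) delete its $\beta$-first member $j$ and cut a block of size $L_j$ from the right.

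Finally, give the remaining block to $m$, provided its size lies in $[L_m,U_m]$. Every completed run gives a feasible composition. By Lemma 2.4, every nonmajorized $x^\downarrow$ is obtained.

For each $m$, the set $I$ always results from deleting an initial segment of $\alpha$ and an initial segment of $\beta$. So there are $O(p^3)$ pairs $(m,I)$, and their successors can be tabulated in $O(p^3)$ operations by scanning the two orders. A state consists of such a pair, the uncut interval, and the number of blocks cut from the left. The states form an acyclic network with $O(p^4n^2)$ nodes and outdegree at most two, in which we find a best path. If $\gamma$ does not depend on $k$, the number of blocks cut from the left can be omitted.

For nonpositive numbers, apply this construction to $-\theta_n,\ldots,-\theta_1$ and reverse the compositions. Sufficiency is preserved because $T_{p-k}(-x)=T_k(x)-T_p(x)$. □

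**Theorem 3.2.** *Let $f$ be Schur convex and of the form (1.2), with the $g_k$'s given by evaluation oracles. An optimal feasible partition can be found in $O(p^5n^9)$ operations, and in $O(pn^9)$ operations if $g_1=\cdots=g_p$. For one-sided $\theta_j$'s, the respective bounds are $O(p^4n^2)$ and $O(p^3n^2)$.*

**Proof:** We first show that every $y\in\mathbb R^p$ satisfies

$$\sum_kg_k(y_k)\le f(y). \tag{3.3}$$

Let $\delta>0$, and consider the vector with $k-1$ entries $t+\delta$, two entries $t$, and $p-k-1$ entries $t-\delta$. Replacing $(t,t)$ by $(t+\delta,t-\delta)$ cannot decrease $f$. Therefore

$$g_k(t+\delta)-g_k(t)\ge g_{k+1}(t)-g_{k+1}(t-\delta).$$

Given $a>b$, take $\delta=(a-b)/r$, sum over $t=b,b+\delta,\ldots,a-\delta$, and let $r\to\infty$. By continuity,

$$g_k(a)+g_{k+1}(b)\ge g_k(b)+g_{k+1}(a).$$

Sorting $y$ by adjacent exchanges now proves (3.3).

Use Proposition 3.1 to maximize $G(s)=\sum_kg_k(y_k(s))$ over a sufficient class, and let $s^*$ be a maximizer. Since $f$ is Schur convex, there is an optimal sum vector $x$ that is not strictly majorized by any feasible sum vector. By (2.1) and (2.2), some $s$ in the class has

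$$T_k(y(s))\ge\Theta(N_k)\ge T_k(x)\quad\text{for all }k.$$

The choice of $x$ forces equality throughout, so $y(s)=x^\downarrow$. Consequently,

$$f(y(s^*))\ge G(s^*)\ge G(s)=f(x),$$

and $s^*$ defines an optimal partition. □

*Remark.* When $f(x)=\sum_ig(x_i)$, (3.3) is an identity, and $g$ need only be convex on an interval containing the sums that occur. For example, let $\theta_j<0$ be the logarithm of the reliability of component $j$, let all $L_i\ge1$, and take $g(t)=-\log(1-e^t)$. Theorem 3.2 then assembles independent components into a most reliable parallel system of $p$ series modules, under arbitrary bounds on the module sizes, in $O(p^3n^2)$ operations.

Chang et al. (2006) gave a test for the existence of a majorizing shape. The corresponding test for sum vectors is now available for arbitrary signs.

**Corollary 3.3.** *The following can be decided in a number of operations polynomial in $n$ and $p$:*

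*(a) whether a given feasible sum vector $x$ is strictly majorized by another;*

*(b) whether some feasible partition is optimal for all Schur convex functions.*

**Proof:** (a) Set $\gamma(k,a,b)=\Theta(b)$ if $\Theta(b)\ge T_k(x)$, and $\gamma(k,a,b)=-\infty$ otherwise. By (2.1) and (2.2), the answer is positive exactly when the largest total reward exceeds $\sum_kT_k(x)$.

(b) Such a partition exists exactly when $\max_\pi\sum_kT_k(\theta^\pi)=\sum_k\max_\pi T_k(\theta^\pi)$. Theorem 3.2 computes all these maxima. □

## 4. Approximating all Schur convex objective functions

We need an explicit multiplicative form of the bound of Bronshtein (1976) on the entropy of concave functions. We include a proof because the approximating family must be generated by the algorithm.

**Lemma 4.1.** *Let $t>0$, $0<\eta<1$, and let $h$ be a positive integer. In $2^{O(h/\sqrt\eta)}$ operations, one can generate $2^{O(h/\sqrt\eta)}$ piecewise linear functions with the following property. For every concave $\phi:[0,2t]\to[0,\infty)$ with $1\le\phi(t)\le2$, one of these functions $w$ satisfies*

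$$|w-\phi|\le\eta\phi\quad\text{on }[2^{-h}t,t].$$

**Proof:** First consider a concave function $\psi$ on $[0,1]$ with values in $[1/2,3]$ and slopes in $[-1,3]$. Let $\psi_\ell$ interpolate it linearly at the multiples of $2^{-\ell}$. Then $\psi_\ell\to\psi$ uniformly.

The difference $\psi_{\ell+1}-\psi_\ell$ consists of one tent on each of the $2^\ell$ dyadic intervals. The height of a tent is $2^{-\ell}/4$ times the drop in slope of $\psi_{\ell+1}$ at its midpoint. So the heights are nonnegative, and their sum is at most $2^{-\ell}$.

Let $m$ be the least integer with $4^{-m}\le\eta/12$. Round $\psi(0)$ and $\psi(1)$ down to multiples of $4^{-m}$. Round the heights at level $\ell$ down to multiples of

$$\delta_\ell=4^{-m}\,2^{-\lceil|\ell-m|/2\rceil}.$$

The resulting function differs from $\psi$ by at most

$$4^{-m}+\sum_{\ell\ge0}\delta_\ell\le6\cdot4^{-m}\le\eta/2\le\eta\psi.$$

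To count the possible outcomes, put $M_\ell=2^{-\ell}/\delta_\ell$. For $\ell>3m+1$ we have $M_\ell<1$, and all rounded heights vanish. At every other level, $M_\ell$ is an integer and there are at most $\binom{2^\ell+M_\ell}{M_\ell}$ possibilities.

Put $i=|\ell-m|$. The smaller of $2^\ell$ and $M_\ell$ is at most $2^{m-\lfloor i/2\rfloor}$, and the larger is at most $8^i$ times the smaller. Since $\binom{A+B}{A}\le(e(1+B/A))^A$, the logarithm of the number of possibilities is $O((i+1)2^{m-i/2})$. These bounds sum to $O(2^m)$ over all levels. The two end values contribute a factor $O(16^m)$. So there are $2^{O(1/\sqrt\eta)}$ outcomes, and they can be listed directly.

Now put $t_i=2^{-i}t$. Since $\phi$ is concave and nonnegative on $[0,2t_i]$, its values on $[t_i/2,t_i]$ lie between $\phi(t_i)/2$ and $3\phi(t_i)/2$. Its slopes there lie between $-\phi(t_i)/t_i$ and $3\phi(t_i)/t_i$. We can therefore choose integers $e_0=0,e_1,\ldots,e_{h-1}$ with

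$$|e_{i+1}-e_i|\le1\quad\text{and}\quad1\le2^{-e_i}\phi(t_i)\le2.$$

Each function $\psi(u)=2^{-e_i}\phi(t_i(1+u)/2)$ is of the kind considered above. List all sequences $(e_i)$, of which there are at most $3^h$, and all choices of an approximation on each of the $h$ intervals. At a common endpoint, either approximation may be used. □

For $x\in\mathbb R^p$, define

$$D_k(x)=T_k(x)-\frac kpT_p(x).$$

As a function of $k$, this is concave and vanishes at $0$ and $p$. It is therefore either identically zero or positive for $0<k<p$.

**Theorem 4.2.** *For $0<\varepsilon<1$, a list $\mathcal P$ of $p^{O(1/\sqrt\varepsilon)}$ feasible partitions that satisfies (1.3) for every Schur convex $f$ can be constructed in $p^{O(1/\sqrt\varepsilon)}n^9$ operations. For one-sided $\theta_j$'s, the factor $n^9$ can be replaced by $n^2$.*

**Proof:** Apply Lemma 4.1 with $t=p/2$, $h=\lceil\log_2p\rceil$ and $\eta=\varepsilon/2$. For each pair $w',w''$ of the resulting functions, put $w_k=w'(k)$ for $1\le k\le p/2$ and $w_k=w''(p-k)$ for $p/2<k<p$. Whenever all $w_k$ are positive, use Proposition 3.1 to maximize

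$$\min_{1\le k<p}\frac{\Theta(N_k)-k\mu}{w_k}, \tag{4.1}$$

and put the resulting partition in $\mathcal P$. The bounds on size and time follow. The list is nonempty, since the approximation of $\phi\equiv1$ is positive.

Let $x$ be a feasible sum vector. It suffices to find a listed sum vector $y$ with

$$D_k(y)\ge(1-\varepsilon)D_k(x)\quad\text{for all }k, \tag{4.2}$$

because this says that $y$ majorizes $(1-\varepsilon)x+\varepsilon\mu\mathbf 1$.

If all $D_k(x)$ vanish, any $y$ will do. Otherwise, interpolate $D_k(x)$ linearly, and let $\lambda>0$ be the value at $p/2$. Divide the interpolant by $\lambda$, and apply Lemma 4.1 to it and to its reflection about $p/2$. Some $w$ that we considered satisfies

$$(1-\eta)D_k(x)\le\lambda w_k\le(1+\eta)D_k(x)\quad\text{for }1\le k<p.$$

By (2.2), the maximum of (4.1) for this $w$ is at least $\lambda/(1+\eta)$. By (2.1), the corresponding listed vector $y$ has

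$$D_k(y)\ge\frac{\lambda w_k}{1+\eta}\ge\frac{1-\eta}{1+\eta}D_k(x)\ge(1-\varepsilon)D_k(x).\qquad\square$$

**Corollary 4.3.** *For every symmetric seminorm $f$, the best member of $\mathcal P$ has at least $1-2\varepsilon$ times the optimal value.*

**Proof:** Every sum vector $x$ majorizes $\mu\mathbf 1$. Hence

$$f((1-\varepsilon)x+\varepsilon\mu\mathbf 1)\ge(1-\varepsilon)f(x)-\varepsilon f(\mu\mathbf 1)\ge(1-2\varepsilon)f(x).\qquad\square$$

## 5. The number of partitions that must be examined

In this section all $\theta_j$'s equal $1$, so sum vectors are shapes. All our lower bounds use the following instances.

*Example 5.1.* Let $q$ and $H$ be positive integers and let $p\ge4q(4^H-1)/3$. Put $M=2^{H+1}q+1$ and $n=pM$, so that $n\le p(p+1)$. Each part has a *radius* $a$ and the bounds $M-a$ and $M+a$.

There are $J=qH$ groups of parts, indexed by pairs $(t,i)$ with $0\le t<H$ and $1\le i\le q$. For group $(t,i)$, put

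$$m=4^t,\qquad d=2^{H-1-t},\qquad c=(4q-2i+1)d.$$

The group has $m$ parts of radius $c+d$, $2m$ parts of radius $c$, and $m$ parts of radius $c-d$. All remaining parts have radius zero. In lexicographic order of the groups, each radius in a group is at least each radius in a later group.

Let $\rho^2$ be the sum of the squared radii. Each group has $4md^2=4^H$ and radii at most $4qd$. Thus

$$\rho^2\le16q^2J4^H,\qquad\text{and}\qquad\|x-M\mathbf 1\|_2\le\rho\ \text{ for every feasible shape }x. \tag{5.1}$$

For $\sigma\in\{-1,1\}^J$, define $z^\sigma$ as follows. In the $j$th group, the parts of radius $c\pm d$ receive $\sigma_j$ times their radius, and the parts of radius $c$ receive $-\sigma_jc$. All other coordinates are zero. Every group has sum zero, so $x^\sigma=M\mathbf 1+z^\sigma$ is a feasible shape. Also $\|z^\sigma\|_2=\rho$.

A group contributes $2m$ positive and $2m$ negative entries to $(z^\sigma)^\downarrow$, in positions that do not depend on $\sigma$. Changing its sign changes each of these entries by $d$. So if $\sigma$ and $\sigma'$ differ in $r$ places, then

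$$\|(z^\sigma)^\downarrow-(z^{\sigma'})^\downarrow\|_2^2=4^Hr. \tag{5.2}$$

**Theorem 5.1.** *There are constants $c_0,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $p\ge1/\varepsilon$, some instance with $n\le p(p+1)$ and all $\theta_j=1$ has the following properties.*

*(a) Every list that satisfies (1.3) for all Schur convex $f$ has at least $p^{c_0/\sqrt\varepsilon}$ members.*

*(b) Suppose that a randomized algorithm evaluates $f$ at no more than $Q$ points of $\mathbb R^p$. Suppose also that, for every symmetric seminorm $f$, it returns with probability at least $1/2$ a feasible partition with at least $1-\varepsilon$ times the optimal value. Then $Q\ge p^{c_0/\sqrt\varepsilon}$.*

**Proof:** Use Example 5.1 with $q=\lfloor1/(32\sqrt\varepsilon)\rfloor$ and $H$ as large as possible. Since $q\le\sqrt p/32$, we have $4^H\ge\sqrt p$. Hence $J=\Omega(\varepsilon^{-1/2}\log p)$.

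By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of $\{-1,1\}^J$. Greedy selection therefore gives a set $C$ of at least $e^{J/8}$ sign vectors, any two of which differ in at least $J/4$ places. Put $u^\sigma=(z^\sigma)^\downarrow/\rho$. By (5.1) and (5.2), these unit vectors satisfy

$$\|u^\sigma-u^{\sigma'}\|_2\ge\frac1{8q}\ge4\sqrt\varepsilon\quad\text{for distinct }\sigma,\sigma'\in C. \tag{5.3}$$

Let $x^\circ$ be $x$ with its mean subtracted from every coordinate. Define

$$f_0(x)=(1-2\varepsilon)\|x^\circ\|_2,\qquad\ell_\sigma(x)=\langle u^\sigma,x^\downarrow\rangle,$$

$$f_\sigma(x)=\max\{f_0(x),\ell_\sigma(x),\ell_\sigma(-x)\}.$$

The value $\ell_\sigma(x)$ is the largest inner product of $x$ with a permutation of $u^\sigma$, and the entries of $u^\sigma$ sum to zero. So $f_0$ and $f_\sigma$ are symmetric seminorms that are unchanged by adding multiples of $\mathbf 1$. By (5.1), the maximum of $f_\sigma$ over feasible shapes is $\rho$, attained at $x^\sigma$. On feasible shapes, $f_0$ is at most $(1-2\varepsilon)\rho$.

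Say that $x$ *reveals* $\sigma$ if $f_\sigma(x)>f_0(x)$. If $\ell_\sigma(x)>f_0(x)$, then $x^\circ\ne0$, and the unit vector $(x^\circ)^\downarrow/\|x^\circ\|_2$ is at distance less than $2\sqrt\varepsilon$ from $u^\sigma$. By (5.3), this happens for at most one $\sigma\in C$. The same applies to $-x$. So every point reveals at most two members of $C$.

Every feasible $x$ with $f_\sigma(x)\ge(1-\varepsilon)\rho$ reveals $\sigma$. A list as in (a) contains such an $x$ for each $\sigma\in C$. It therefore has at least $|C|/2$ members.

For (b), fix the random choices of the algorithm and run it on $f_0$. Its queries and output together reveal at most $2(Q+1)$ members of $C$. For every other $\sigma\in C$, the run on $f_\sigma$ is identical and fails. Averaging over $\sigma$ and the random choices gives $2(Q+1)/|C|\ge1/2$. Since $|C|=p^{\Omega(1/\sqrt\varepsilon)}$, both assertions follow when $\varepsilon_0$ is small enough. □

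The same instances show that Theorem 3.2 does not extend to all explicitly given Schur convex functions, unless P = NP.

**Proposition 5.2.** *The bounded-shape problem is strongly NP-hard, even if all $\theta_j=1$ and $f$ is a minimum of maxima of functions $D_k-B$ with integer constants $B$.*

**Proof:** Take a formula in conjunctive normal form with $q$ variables. Use Example 5.1 with $H=1$ and $p=4q$. Put $c_j=4q-2j+1$ and $B_j=2(c_1+\cdots+c_{j-1})+c_j$. Associate with variable $j$ and its negation the functions

$$D_{2j-1}(x)-B_j\qquad\text{and}\qquad D_{p-2j+1}(x)-B_j.$$

For a feasible shape $x$, the number $D_{2j-1}(x)+D_{p-2j+1}(x)$ is the sum of the $2j-1$ largest entries of $x-M\mathbf 1$ minus the sum of its $2j-1$ smallest entries. It is at most the sum of the $4j-2$ largest radii, which is $2B_j+1$. Both functions take integer values, so at most one is positive at $x$. At $x^\sigma$, the first is positive if $\sigma_j=1$, and the second is positive if $\sigma_j=-1$.

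Let $f$ be the minimum, over the clauses, of the maximum of the functions associated with their literals. Then $f$ is Schur convex. Its optimal value is positive exactly when the formula is satisfiable. □

## 6. The number of shapes needed for nonnegative numbers

We now return to the setting of Chang et al. (2006). For nonnegative $\theta_j$'s, the *size-consecutive* partition with shape $x$ is the one defined by the composition $x^\downarrow$. Its $k$ largest part sums add up to $\Theta(T_k(x))$. We show that a bounded number of shapes approximates all the sums $T_k$ simultaneously. The reason is that these sums compete appreciably only over a short range of values of $\log k$.

Write $x(S)=\sum_{i\in S}x_i$. For nonnegative $x$, put $T_k(x)=T_p(x)$ for $k>p$, and interpolate linearly in $k$. Concavity gives

$$T_{k+l}(x)\le(1+l/k)\,T_k(x)\quad\text{for }k>0,\ l\ge0. \tag{6.1}$$

Call $x_i-L_i$ the *excess* of part $i$. Every feasible shape has total excess $R=n-\sum_iL_i$, and hence

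$$T_k(x)\le\min\{T_k(U),\,T_k(L)+R\}. \tag{6.2}$$

If $R=0$ there is only one feasible shape, so assume $R>0$. Renumber the parts so that $U_1\ge\cdots\ge U_p$. Obtain $x^*$ from $L$ by raising parts $1,2,\ldots$ in turn toward their upper bounds until the total excess is $R$. Let $\tau\ge1$ be the upper bound of the last part raised, and put $P=\{i:U_i>\tau\}$. Then

$$\sum_{i\in P}(U_i-L_i)<R\le\sum_{i:\,U_i\ge\tau}(U_i-L_i). \tag{6.3}$$

For an integer $r\ge2$, define

$$k_0=\left\lfloor\frac R{r^2\tau}\right\rfloor,\qquad\kappa=\left\lfloor\frac{2R}\tau\right\rfloor+1,\qquad k_1=r\kappa,\qquad k_2=r^2\kappa.$$

Note that $k_2\le3r^4(k_0+1)$.

**Lemma 6.1.** *Either $T_k(x)\le(1+2/r)T_k(x^*)$ for all feasible shapes $x$ and all $k$, or for every feasible shape $x$ there is a feasible shape $y$ such that*

*(a) $T_k(y)=T_k(U)$ for $k\le k_0$;*

*(b) $T_k(x)\le(1+2/r)^2\,T_k(y)$ for all $k$; and*

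*(c) $T_k(L)+R\le(1+2/r)\,T_k(y)$ for $k\ge k_2$.*

**Proof:** It suffices to consider integers $1\le k\le p$. Let $Z$ be the set of parts $i\le k_0$. We will use the fact that $k<rk_0$ implies $k\tau\le R/r$.

Suppose first that $U(Z)-L(Z)>R$. Then all the excess of $x^*$ lies in $Z$, so $T_{k+k_0}(x^*)\ge T_k(L)+R$. By (6.1) and (6.2), the first alternative holds for $k\ge rk_0$. It also holds for $k\le|P|$, where $T_k(x^*)=T_k(U)$. For $|P|<k<rk_0$, we have

$$T_k(x^*)\ge U(P)\ge R-k_0\tau\ge R/2,$$

and so $T_k(x)\le U(P)+k\tau\le(1+2/r)U(P)$. Thus the first alternative holds for all $k$.

Now suppose that $U(Z)-L(Z)\le R$, and let $x$ be feasible. We modify it in two steps.

*Step 1.* Rank the parts by their sizes in $x$. Raise the parts in $Z$ to their upper bounds. Pay for this by lowering the parts outside $Z$ toward their lower bounds, one at a time, starting from the smallest. Call the resulting feasible shape $x'$.

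No part with $x_i>\tau$ is lowered. Otherwise we would have $Z\subseteq P$, and all the excess of $x'$ would lie in $P$, contrary to (6.3). We claim that

$$T_k(x)\le(1+2/r)\,T_k(x')\quad\text{for all }k. \tag{6.4}$$

For $k\le k_0$, we have $T_k(x')=T_k(U)$. For larger $k$, let $S$ consist of the $k$ highest-ranked parts of $x$. Parts outside $S\cup Z$ have not grown, so $x'(S\cup Z)\ge T_k(x)$. By (6.1), this proves (6.4) for $k\ge rk_0$.

Let $k_0<k<rk_0$. If no part in $S$ was lowered, (6.4) is clear. Otherwise all the excess of $x'$ lies in $S\cup Z$, so $R\le2T_k(x')$. Each lowered part lost at most $\tau$. Hence

$$T_k(x)\le T_k(x')+k\tau\le T_k(x')+R/r\le(1+2/r)\,T_k(x').$$

*Step 2.* Let $S_1$ consist of $\min\{k_1,p\}$ largest parts of $x'$. Lower all other parts to their lower bounds. Give the released amount to parts with $U_i\ge\tau$, filling each to its upper bound before starting the next. By (6.3), there is enough room. Call the result $y$.

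Put $B=\{i:L_i\ge\tau/2\}$, and let $E$ be the set of receiving parts outside $B$. All but at most one member of $E$ end with excess greater than $\tau/2$, so $|E|\le\kappa$. All the excess of $y$ lies in $S_1\cup B\cup E$.

For $k\le k_1$, we have $T_k(y)\ge T_k(x')$. This proves (a), and also (b) in this range.

For $k>k_1$, let $S\supseteq S_1$ consist of $k$ largest parts of $x'$. If $B\subseteq S$, then

$$T_k(x')\le L(S)+R\le y(S\cup E)\le T_{k+\kappa}(y)\le(1+1/r)\,T_k(y).$$

If $B\not\subseteq S$, then $T_k(x')\ge k\tau/2\ge rR$, and (6.2) gives

$$T_k(y)\ge T_k(L)\ge T_k(x')-R\ge(1-1/r)\,T_k(x').$$

In both cases $T_k(x')\le(1+2/r)T_k(y)$. Together with (6.4), this proves (b).

Finally, let $k\ge k_2$. If $|B|\ge k$, then $T_k(y)\ge T_k(L)\ge rR$, which gives (c). Otherwise the $k$ parts with largest lower bounds include $B$. Adding $S_1\cup E$ to them gives

$$T_k(L)+R\le T_{k+k_1+\kappa}(y)\le(1+2/r)\,T_k(y).\qquad\square$$

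**Theorem 6.2.** *Let $0<\varepsilon<1$.*

*(a) From $n$, $L$, $U$ and $\varepsilon$ alone, one can construct a list of $(2/\varepsilon)^{O(1/\sqrt\varepsilon)}$ feasible shapes, in $(2/\varepsilon)^{O(1/\sqrt\varepsilon)}p^4n^2$ operations, such that every feasible shape $x$ has a listed shape $\hat x$ with*

$$T_k(\hat x)\ge(1-\varepsilon)\,T_k(x)\quad\text{for all }k. \tag{6.5}$$

*(b) For all nonnegative $\theta_j$'s and every nondecreasing Schur convex $f$, some size-consecutive partition with a listed shape has value at least $\max_\pi f((1-\varepsilon)\theta^\pi)$, where $\pi$ ranges over the feasible partitions.*

*(c) For $\varepsilon\le1/25$, there are instances in which every list of feasible shapes with property (6.5) has at least $2^{\lfloor1/(5\sqrt\varepsilon)\rfloor}$ members.*

**Proof:** (a) Take $r=\lceil7/\varepsilon\rceil$ and put $x^*$ in the list. This suffices under the first alternative of Lemma 6.1.

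To cover the second alternative, apply Lemma 4.1 with $t=k_2$, $\eta=1/r$ and $h=\lceil\log_2(3r^4)\rceil$. It gives $r^{O(\sqrt r)}$ functions, whose domain contains every integer $k$ with $k_0<k\le k_2$. Put $\Lambda=T_{k_2}(L)+R$. For each of these functions $w$ and $1\le k\le p$, define

$$v_k=\begin{cases}T_k(U)&\text{if }k\le k_0,\\ \Lambda w(k)/2&\text{if }k_0<k\le k_2,\\ T_k(L)+R&\text{if }k>k_2.\end{cases}$$

Whenever all $v_k$ are positive, use Proposition 3.1 with all $\theta_j=1$ to maximize $\min_kN_k/v_k$, and list the resulting shape. The bounds on size and time follow.

Given $x$, take $y$ from Lemma 6.1. By part (c) of that lemma and (6.2), the concave function $\phi(k)=2T_k(y)/\Lambda$ has $1\le\phi(k_2)\le2$. So one of the vectors $v$ satisfies

$$(1-1/r)\,T_k(y)\le v_k\le(1+2/r)\,T_k(y)\quad\text{for all }k.$$

By (2.2), the optimum for this $v$ is at least $1/(1+2/r)$. The corresponding listed shape therefore has

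$$T_k(\hat x)\ge\frac{v_k}{1+2/r}\ge\frac{1-1/r}{(1+2/r)^3}\,T_k(x)\ge(1-7/r)\,T_k(x).$$

(b) Let $\pi$ have shape $x$, and choose $\hat x$ as in (6.5). The linear interpolant of $\Theta$ is concave and nondecreasing, with $\Theta(0)=0$. Hence

$$\Theta(T_k(\hat x))\ge(1-\varepsilon)\,\Theta(T_k(x))\ge T_k((1-\varepsilon)\theta^\pi)\quad\text{for all }k.$$

The assertion follows because $f$ is nondecreasing and Schur convex.

(c) Use Example 5.1 with $H=1$, $q=\lfloor1/(5\sqrt\varepsilon)\rfloor$ and $p=4q$. Then $n\le20q^2$, so $\varepsilon n<1$. By integrality, (6.5) forces $\hat x$ to majorize $x$. By (5.1), each $x^\sigma$ maximizes the sum of squares over the feasible shapes, so it is nonmajorized. The list must therefore contain a rearrangement of every $x^\sigma$. By (5.2), no two of these $2^q$ shapes are rearrangements of each other. □

The bounds in (a) and (c) differ by a factor of order $\log(1/\varepsilon)$ in the exponent. We do not know whether this factor can be removed.

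## References

Baptiste P (1999) Polynomial time algorithms for minimizing the weighted number of late jobs on a single machine with equal processing times. J Sched 2:245–252

Barnes ER, Hoffman AJ, Rothblum UG (1992) Optimal partitions having disjoint convex and conic hulls. Math Program 54:69–86

Brieden A, Gritzmann P, Kannan R, Klee V, Lovász L, Simonovits M (2001) Deterministic and randomized polynomial-time approximation of radii. Mathematika 48:63–105

Bronshtein EM (1976) ε-entropy of convex sets and functions. Siberian Math J 17:393–398

Chakrabarty D, Swamy C (2019) Approximation algorithms for minimum norm and ordered optimization problems. Proc 51st ACM Symposium on Theory of Computing; arXiv:1811.05022

Chakravarty AK, Orlin JB, Rothblum UG (1982) A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment. Oper Res 30:1018–1022

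Chang FH, Chen HB, Guo JY, Hwang FK, Rothblum UG (2006) One-dimensional optimal bounded-shape partitions for Schur convex sum objective functions. J Comb Optim 11:321–339

Even G, Levi R, Rawitz D, Schieber B, Shahar S, Sviridenko M (2008) Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. ACM Trans Algorithms 4(3)

Goel A, Meyerson A (2006) Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica 44:301–323

Gupta S, Moondra J, Singh M (2023) Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230

Hwang FK, Onn S, Rothblum UG (1999) A polynomial time algorithm for shaped partition problems. SIAM J Optim 10:70–81

Hwang FK, Rothblum UG (2005) Partition-optimization with Schur convex sum objective functions. SIAM J Discrete Math 18:512–524

Marshall AW, Olkin I (1979) Inequalities: theory of majorization and its applications. Academic Press, New York

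Onn S (2021) The complexity of vector partition. arXiv:2109.06569
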